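\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{alem}{Lemma}
\renewcommand{\thealem}{A.\arabic{alem}}

\begin{document}
\begin{frontmatter}
\title{Three detection phases give the Gaussian phase transitions
in high-dimensional NMR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An NMR experiment with $r$ indirect dimensions offers $m=2^r$ complex
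reads at each of $N$ indirect sampling times. Nonuniform sampling (NUS)
takes all the reads at a few times. Random phase detection (RPD) and
partial-component sampling (PCS) take a few reads at many times. We show
that, as $r\to\infty$, RPD with three or more phases per dimension has
exactly the phase transitions of a dense Gaussian matrix. Minimizing the
hypercomplex one-norm recovers all $k$-sparse spectra simultaneously from
$(4+o(1))mk(1-k/N)$ reads, and any prescribed one from
$(1+o(1))mk(2-k/N)$ reads. Both thresholds are sharp for every
$1\le k\le N/2$, and neither contains a logarithm. The third phase is
necessary. On even grids of moderate side length, every undersampling
schedule confined to the usual two phases, including every NUS schedule,
needs at least a constant times $rmk$ reads for simultaneous recovery,
whatever the algorithm.
\end{abstract}
\end{frontmatter}

\section{Introduction}

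A $d$-dimensional NMR experiment is slow for two reasons. Its $r=d-1$
indirect time dimensions span a grid of $N$ points, called \emph{indels},
which must be visited one at a time. Each visit then costs $m=2^r$ free
induction decays (FIDs), because a cosine and a sine component are recorded
in every indirect dimension. Nonuniform sampling (NUS) reduces the first
cost. Random phase detection (RPD) \cite{RPD} and partial-component
sampling (PCS) \cite{PCS} reduce the second; see also \cite{RQD}.

Which is the better use of a fixed number of FIDs? Schuyler et al.\
\cite{S15} reported an advantage for PCS. Monajemi, Donoho, Hoch and
Schuyler \cite{MDHS} introduced a coherence suited to hypercomplex data,
and proved that low coherence guarantees recovery of all sufficiently
sparse spectra. In their three-dimensional simulations, NUS and PCS had
nearly equal coherence at equal cost. Coherence, however, can certify only
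about $\sqrt{n/m}$ peaks from $n$ reads, while a count of unknowns allows
about $n/m$. It leaves open how many peaks either method really recovers.

This paper answers the question when the number of dimensions is large.
The answer depends on a choice that those comparisons hold fixed, namely
that detection phases are $0^\circ$ or $90^\circ$. If the phases are
instead drawn from $0^\circ$, $60^\circ$ and $120^\circ$, then all
$k$-sparse spectra are recovered from about $4mk(1-k/N)$ reads, and not
from fewer (Theorem~\ref{thm:pt}). This is the threshold of a dense
Gaussian matrix. With two phases, on even grids, every schedule needs
more reads by a factor of order at least $r$ (Theorem~\ref{thm:two}).
So randomizing the phase can beat NUS by an unbounded factor.

\section{Two-Phase and Many-Phase Undersampling}

We use the idealized model of \cite{MDHS}: lines lie on the Fourier grid
and do not decay. The direct dimension is acquired completely and in
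quadrature. After a Fourier transform in that dimension, the recovery
problem separates into slices, one for each direct frequency, all with the
same sampling matrix. We work with one slice.

Let $\Omega=\Z_{T_1}\times\dots\times\Z_{T_r}$ with $T_j\ge2$, and let
$N=|\Omega|$. Taking the generator $\mathbf i_d$ as the imaginary unit
identifies the hypercomplex algebra $\HH_d$ with
$\C^m=(\C^2)^{\otimes r}$. A spectrum is an array
$x=(x_\nu)_{\nu\in\Omega}$ with $x_\nu\in\C^m$. It is $k$-sparse if at
most $k$ of the $x_\nu$ are nonzero. We write $\|\cdot\|$ for Euclidean
norms, including the Frobenius norm of a matrix, and
\[
\|x\|_1=\sum_\nu\|x_\nu\|
\]
for the hypercomplex one-norm. The hypercomplex signal at the indel $t$ is
\[
f_x(t)=\sum_{\nu\in\Omega}O_\nu(t)x_\nu,\qquad
O_\nu(t)=\bigotimes_{j=1}^r\operatorname{rot}(2\pi\nu_jt_j/T_j),
\]
where $\operatorname{rot}(\alpha)$ is the plane rotation by $\alpha$. The
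matrices $O_\nu(t)$ share an orthonormal eigenbasis of $\C^m$, indexed by
$\chi\in\{\pm1\}^r$, with eigenvalues
\begin{equation}\label{eq:eig}
\exp\Big(2\pi i\sum_j\chi_j\nu_jt_j/T_j\Big).
\end{equation}

A \emph{read} at the indel $t$ with phases
$\varphi=(\varphi_1,\dots,\varphi_r)$ costs one FID and returns
\[
v(\varphi)^Tf_x(t)\in\C,\qquad
v(\varphi)=\bigotimes_{j=1}^r(\cos\varphi_j,\sin\varphi_j)^T.
\]
A schedule of $n$ reads defines a real $n\times mN$ matrix $A$. We
distinguish two classes of schedules.
\begin{itemize}
\item[+] \textbf{Two-phase schedules} have all
$\varphi_j\in\{0,\pi/2\}$, so each read is one of the $m$ coordinates of
$f_x(t)$. This class contains NUS, RPD and PCS as classified in
\cite{MDHS}.
\item[+] \textbf{Random $q$-phase schedules}, for $q\ge3$, have all phases
independent and uniform on $\{0,\pi/q,\dots,(q-1)\pi/q\}$. The list of
indels consists of any number of complete passes over $\Omega$, followed
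by any number of independent uniform indels. It is independent of the
phases.
\end{itemize}
One pass with no further indels is RPD with $q$ phases. Taking no pass
combines RPD with random sampling of indels.

We say that $x^0$ is \emph{recovered} if it is the unique solution of
\[
(P_{\HH,1})\qquad\min\|x\|_1\quad\text{subject to}\quad Ax=Ax^0 .
\]
Throughout, $C$ and $c$ denote positive absolute constants, $\1$ is the
identity, and $\Pi_\nu$ and $\Pi_S$ are coordinate projections.

\section{The traditional benchmarks}

A \emph{strong} threshold concerns recovery of all $k$-sparse spectra by
one matrix. A \emph{weak} threshold concerns one spectrum, fixed in
advance. The strong notion is natural in NMR, where one schedule must serve
every slice; the effect of having many slices is studied in \cite{MD}.
For a Gaussian matrix and long blocks, the thresholds given by Gordon's
theorem \cite{Gordon} are
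\begin{equation}\label{eq:thr}
n_{\rm s}(k,N)=4mk\Big(1-\frac kN\Big),\qquad
n_{\rm w}(k,N)=mk\Big(2-\frac kN\Big);
\end{equation}
see Stojnic, Parvaresh and Hassibi \cite{SPH}, Stojnic \cite{Stojnic},
and Donoho, Johnstone and Montanari \cite{DJM}.

For Fourier sampling, strong guarantees come from the restricted isometry
property and carry logarithms \cite{RV}. The recent bound of Burstein,
Iosevich and Krause \cite{BIK} is $O(k\log(2k)\log(2eN/k))$ samples, and
this order is necessary for random Walsh sampling in a wide range of $k$
\cite{BLLMR}. Related guarantees for block-sparse signals
\cite{ADR,KBM} use matrices built from independent subgaussian entries
and do not give sharp constants. Sharp Gaussian thresholds for scalar
Fourier sampling were proved by Chen et al.\ \cite{Chen}. These are weak
thresholds, for random supports and random signs. We know of no earlier
sharp strong threshold for a Fourier-type ensemble. We shall prove the
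following.

\medskip\noindent\textbf{Gaussian Equivalence.}
\emph{As $r\to\infty$, the strong and weak thresholds of a random
$q$-phase schedule are given by \eqref{eq:thr}, with no randomness in the
spectrum.}\medskip

Two features of a read make this difficult. It has only $O(r)$ random bits
in its phases, so a union bound over supports is not available. It also has
heavy tails: the kurtosis of $v(\varphi)^Ty$ can be as large as $(3/2)^r$.
The proof rests on the fact that $(3/2)^r$ is still much smaller than the
block length $2^r$. Section~\ref{sec:rank} uses this to bound one
quadratic form with the sharp constant. Section~\ref{sec:unif} makes the
bound uniform over the one-norm ball.

\section{A lower bound for sums of rank-one matrices}\label{sec:rank}

For random vectors $a_1,\dots,a_n$ and a number $\gamma>0$, put
\begin{equation}\label{eq:Q}
\Sigma_i=\E a_ia_i^T,\qquad\theta=\frac\gamma{1+\gamma},\qquad
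Q_i=\gamma a_ia_i^T-\theta\Sigma_i .
\end{equation}
The next lemma is a form of the lower Marchenko--Pastur edge. Related edge
results under other hypotheses are in \cite{CT,AHH}. The idea that one
small parameter should force the spectrum predicted by free probability
comes from \cite{BBvH}.

\begin{lem}[lower edge]\label{lem:edge}
Let $a_1,\dots,a_n$ be independent, finitely valued random vectors in the
unit ball of a real Euclidean space $X$. Let $b$ be a fixed vector in that
ball. Suppose that $\Lambda\ge1\ge\zeta>0$ and that every unit vector $y$
satisfies
\[
\sum_i\E\ip{a_i}y^2\le\Lambda,\qquad\sum_i\E\ip{a_i}y^4\le\zeta^4 .
\]
Then $H=\1-bb^T+\sum_iQ_i$ satisfies, for $0<t\le1$,
\[
\PP\{\lambda_{\min}(H)\le-t\}\le
\dim X\cdot\exp\big(-ct^2/(\gamma\Lambda\zeta)\big).
\]
\end{lem}

\begin{proof}
Note that $\Sigma_i\preceq\zeta^2\1$. Take $\beta>0$ with
$\tau:=\beta\gamma\le1/(16\zeta^2)$, and set
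\[
U=e^{-\beta H/2},\quad\Gamma=\E U^2,\quad Z=\tr\Gamma,\quad
e_i=\tr\Sigma_i\Gamma,\quad w_i=\ip{a_i}{\Gamma a_i}+2e_i .
\]
Then $w_i\le3Z$ and $\sum_i\E w_i\le3\Lambda Z$.

\emph{Step 1: resampling one or two vectors.}
For $B\succeq0$ let $U_B=e^{-\beta(H+B)/2}$. The Golden--Thompson
inequality gives $\tr UU_B\ge\tr e^{-\beta(H+B/2)}\ge\tr U_B^2$. With
convexity of the trace exponential, this yields
\[
\|U-U_B\|^2\le\tr U^2-\tr U_B^2\le\beta\tr BU^2 .
\]
For $|I|\le2$, let $U'$ be obtained by replacing $a_I=(a_i)_{i\in I}$ with
an independent copy $a_I'$. Comparing $U$ and $U'$ with the matrix in which
both $a_I$ and $a_I'$ are present, we get
\[
\|U-U'\|^2\le2\tau\sum_{i\in I}\big(\|Ua_i'\|^2+\|U'a_i\|^2\big).
\]
Let $\Delta_I=\E[\|U-U'\|^2\mid a_I]$. Given $a_I$, the mean of
$\|U'a_i\|^2$ is $\ip{a_i}{\Gamma a_i}$. The conditional mean of
$\|Ua_i'\|^2$ is that of $\|\Sigma_i^{1/2}U\|^2$. Writing $U=U'+(U-U')$
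bounds it by $2e_i+2\zeta^2\Delta_I$. Since $8\tau\zeta^2\le1/2$,
\begin{equation}\label{eq:delta}
\Delta_I\le4\tau\sum_{i\in I}w_i .
\end{equation}

\emph{Step 2: the Hoeffding decomposition.}
Let $\E_{I}$ denote averaging over $a_I$, and let
$\nabla_I=\prod_{i\in I}(1-\E_i)$. Write $U=\sum_KU_K$, where
$U_K=\nabla_K\E_{K^c}U$ and $K$ runs over subsets of $\{1,\dots,n\}$.
Distinct components $U_K$ with $K\supset I$ are orthogonal even given
$a_I$. Their sum is $\nabla_IU=\nabla_I(U-U')$. So for $|I|\le2$ and any
function $g=g(a_I)\ge0$,
\[
\sum_{K\supset I}\E\,g\|U_K\|^2=\E\,g\|\nabla_IU\|^2
\le4\sum_{I'\subset I}\E[\Delta_I\,\E_{I'}g].
\]
Insert \eqref{eq:delta}. The choice $g=1$ gives
\begin{equation}\label{eq:infl}
\sum_K|K|\,\E\|U_K\|^2=\sum_i\E\|\nabla_iU\|^2\le C\tau\Lambda Z .
\end{equation}
Next take $g=\ip{a_i}{a_j}^4$ and use
$\sum_{j\ne i}\E_j\ip{a_i}{a_j}^4\le\zeta^4$. Finally take
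$g=\ip{a_i}b^4$ and use $w_i\le3Z$. With $a_0=b$, these two choices give
\begin{equation}\label{eq:cross}
\sum_K\E\Big[\|U_K\|^2\sum_{i<j\ \text{in}\ K\cup\{0\}}
\ip{a_i}{a_j}^4\Big]\le C\tau\Lambda\zeta^4Z .
\end{equation}
Every real $s$ satisfies $|s|\le\zeta+s^4/\zeta^3$. By its row sums, the
Gram matrix of $(a_i)_{i\in K\cup\{0\}}$ therefore has operator norm at
most $1+\zeta|K|+\zeta^{-3}\sum_{i<j}\ip{a_i}{a_j}^4$. Now
\eqref{eq:infl} and \eqref{eq:cross} give the Bessel-type inequality
\begin{equation}\label{eq:bessel}
\E\|b^TU\|^2+\sum_i\E\|a_i^T\nabla_iU\|^2
=\sum_K\E\sum_{i\in K\cup\{0\}}\|a_i^TU_K\|^2
\le(1+C\tau\Lambda\zeta)Z .
\end{equation}

\emph{Step 3: a differential inequality.}
Apply $\theta\|y-y'\|^2\le\gamma\|y\|^2+\|y'\|^2$ with $y=a_i^TU$ and
$y'=a_i^T\nabla_iU$. Here $y-y'=a_i^T\E_iU$, and
\[
\E\|a_i^T\E_iU\|^2=e_i-\E\|\Sigma_i^{1/2}\nabla_iU\|^2
\ge e_i-\zeta^2\E\|\nabla_iU\|^2 .
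\]
Summing over $i$ and using \eqref{eq:infl} and \eqref{eq:bessel},
\[
\theta\sum_ie_i\le\gamma\sum_i\E\|a_i^TU\|^2+Z-\E\|b^TU\|^2
+C\tau\Lambda\zeta Z .
\]
This says that $dZ/d\beta=-\E\tr HU^2\le C\beta\gamma\Lambda\zeta Z$.
Hence $Z\le\dim X\cdot\exp(C\beta^2\gamma\Lambda\zeta/2)$. Apply Markov's
inequality with $\beta=t/(C\gamma\Lambda\zeta)$, which is admissible once
$C\ge16$.
\end{proof}

\section{A Uniform Lower Bound in Real Coordinates}\label{sec:unif}

In this section $X=X_1\oplus\dots\oplus X_N$ is any real Euclidean space
split into nonzero blocks, and $m$ is any positive number. Let
$a_1,\dots,a_n$ be independent random vectors with values in a finite set
$\cD\subset X$. Let $A$ have these rows, and put
$\cE(x)=\E\|Ax\|^2$. We assume that, for some $\kappa\ge1$ and all $x$
and $i$,
\begin{itemize}
\item[(H1)] $|\ip bx|\le\|x\|_1$ for every $b\in\cD$;
\item[(H2)] $m\,\E\ip{a_i}x^2\le\|x\|_1^2$;
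\item[(H3)] $\E\ip{a_i}x^4\le\kappa\,(\E\ip{a_i}x^2)^2$.
\end{itemize}
We write $M_i=m\Sigma_i$.

\subsection{Weights and states}

For a probability vector $p$ on the blocks, let
$X_p=\bigoplus_{p_\nu>0}X_\nu$, and let $W_p$ act on $X_p$ by multiplying
block $\nu$ by $1/p_\nu$. By Cauchy--Schwarz, $\|x\|_1^2\le\ip x{W_px}$ on
$X_p$. So, as quadratic forms on $X_p$,
\begin{equation}\label{eq:dom}
bb^T\preceq W_p\quad(b\in\cD),\qquad M_i\preceq W_p .
\end{equation}

A \emph{state} is a family $\rho=(\rho_b)_{b\in\cD}$ of positive
semidefinite matrices on $X$. Put
\[
\rho(B)=\sum_b\tr\rho_bB,\qquad\cT(\rho)=\sum_b\ip b{\rho_bb},\qquad
\|\rho\|_1=\sum_\nu\rho(\Pi_\nu)^{1/2}.
\]
Let $\mathcal K_p$ be the compact convex set of states supported on $X_p$
with $\rho(W_p)\le1$. Then $\|\rho\|_1\le1$ if and only if
$\rho\in\mathcal K_p$ for some $p$. For such a state, \eqref{eq:dom} gives
$\cT(\rho)\le1$ and $\rho(M_i)\le1$.

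\subsection{Sparsification}

We use Maurey's empirical method \cite{Pisier}. Let $Y\ne0$ be a matrix
with columns in $X$ and $\sum_\nu\|\Pi_\nu Y\|\le1$. Draw
$\nu_1,\dots,\nu_s$ independently with probabilities $\pi_\nu$ proportional
to $\|\Pi_\nu Y\|$, and let $p$ be their empirical distribution. Put
\[
Y'=\frac1s\sum_{l=1}^s\Pi_{\nu_l}Y/\pi_{\nu_l}.
\]
Then $\E Y'=Y$ and $\|\Pi_\nu Y'\|\le p_\nu$, and $p$ has at most $N^s$
possible values. For a linear map $F$, let
$|F|=\max_\nu\|F\Pi_\nu\|_{\rm op}$. Independence and the bounded
differences inequality give, for $L>0$,
\begin{equation}\label{eq:maurey}
\E\|F(Y'-Y)\|^2\le\frac{|F|^2}s,\qquad
\PP\Big\{\|F(Y'-Y)\|>\frac{(1+L)|F|}{\sqrt s}\Big\}\le e^{-L^2/2}.
\end{equation}
To sparsify a state, take for $Y$ the matrices $Y_b=\rho_b^{1/2}$ placed
side by side, and put $\rho_b'=Y_b'Y_b'^T$. Then $\rho'\in\mathcal K_p$.

\subsection{The uniform inequality}

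We need two standard concentration inequalities.
\begin{itemize}
\item \emph{Matrix Chernoff} \cite{Tropp}. Let $B$ be a sum of independent
matrices on $X$, each between $0$ and $\1$. If
$t\ge e^2\|\E B\|_{\rm op}$, then
$\PP\{\|B\|_{\rm op}\ge t\}\le\dim X\cdot e^{-t}$.
\item \emph{Exponential Efron--Stein} \cite[Corollary 3]{BLM}. Let $\Phi$
be a function of independent variables, and let $\Phi^{(i)}$ be its value
after the $i$th variable is resampled. If
$\sum_i\E'(\Phi-\Phi^{(i)})_+^2\le v$ always, where $\E'$ averages over the
resampling, then $\PP\{\Phi>\E\Phi+t\}\le e^{-t^2/(4v)}$.
\end{itemize}

\begin{thm}\label{thm:unif}
Assume {\rm(H1)--(H3)}. Let $L$ exceed an absolute constant, and suppose
\[
\max(n,\dim X,|\cD|)\le e^L,\qquad m\ge\kappa L^{52}.
\]
Then, with probability at least $1-e^{-L}$,
\[
\|Ax\|+\|x\|_1\ \ge\ (1-C/L)\,\cE(x)^{1/2}\qquad\text{for all }x\in X .
\]
\end{thm}

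The proof sorts the rows by the expected size of their response to $x$,
and removes them one level at a time, weakest first. At each level there
are few enough cases for a union bound. The extra term $\cT$ in the
induction supplies the hypothesis of Lemma~\ref{lem:edge} that the vectors
lie in the unit ball.

\begin{proof}
Put $J=\lceil2L\rceil$, $\omega=L^{-3}$ and $L'=\lfloor L\rfloor$. Fix
$R\in\{2,4,\dots,2^J\}$ and $\theta\in\{1/L',\dots,1-1/L'\}$. Define
$\gamma\le L$ and $Q_i$ by \eqref{eq:Q}. For a set $D$ of rows, $Q_D$ and
$\Sigma_D$ denote sums over $D$.

\emph{Step 0: levels.}
Let $\|x\|_1=1$ and $\cE(x)\le R$. Lemma~\ref{lem:cont} in the Appendix
provides deterministic families $\mathcal F_j$ with
$\log|\mathcal F_j|\le C2^jL^3$, and sets $E_j\in\mathcal F_j$ with
\begin{equation}\label{eq:cont}
\{i:\ip x{M_ix}\ge2^{-j}\}\subset E_j\subset
\{i:\ip x{M_ix}\ge2^{-j}/100\}.
\end{equation}
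Put $D_j=E_j\setminus\bigcup_{l<j}E_l$, so that $|D_j|\le100\cdot2^jmR$.
Let $\cC_j$ be the set of all chains $\bD=(D_1,\dots,D_j)$ arising in this
way from some $x$. It is deterministic, and $\log|\cC_j|\le C2^jL^3$.

Call a state \emph{$\alpha$-flat on $\bD$} if $\rho(M_i)\le\alpha^22^{-l}$
for all $l\le j$ and $i\in D_l$. If $\alpha\le3$, then
\begin{equation}\label{eq:level}
\rho(\Sigma_{D_l})\le900R\qquad(l\le j).
\end{equation}
Put $\alpha_j=3-j/J$ and
\begin{gather*}
\Psi_\bD(\rho)=\cT(\rho)-\rho(Q_{D_1\cup\dots\cup D_j}),\\
V_j=\max\{\Psi_\bD(\rho):\ \bD\in\cC_j,\ \|\rho\|_1\le1,\
\rho\text{ is $\alpha_j$-flat on }\bD\}.
\end{gather*}
Thus $V_0\le1$. We claim that for $1\le j\le J$, with probability at least
$1-2e^{-2L}$,
\begin{equation}\label{eq:step}
V_j\le V_{j-1}+C\omega R .
\end{equation}
Let $s=\lceil2^jL^8\rceil$. For $\bD\in\cC_j$ and an empirical distribution
$p$ of $s$ blocks, define
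\[
\Phi(\bD,p)=\max\{\Psi_\bD(\rho):\ \rho\in\mathcal K_p,\
\rho\text{ is $\alpha_{j-1}$-flat on }\bD\}\ \ge0 .
\]
There are at most $\exp(C2^jL^9)$ such pairs $(\bD,p)$. The feasible sets
do not depend on the values of the rows.

\emph{Step 1: reduction to finitely many weights.}
Let $A_\bD$ consist of the rows in $\bD$. By (H1) and (H2), the matrix
$\Pi_\nu A_\bD^TA_\bD\Pi_\nu$ is a sum of independent matrices between $0$
and $\1$, and its mean has norm at most $200\cdot2^jR$. By matrix Chernoff,
with probability at least $1-e^{-2L}$,
\[
|A_\bD|^2\le2^jRL^4\qquad\text{for all }\bD\in\cC_j .
\]
On this event take $(\bD,\rho)$ attaining $V_j$. We may assume $\rho\ne0$.
Sparsify $\rho$ with $s$ draws. As a function of $Y$, the objective is a
convex quadratic minus $\gamma\|A_\bD Y\|^2$. By Jensen's inequality and
\eqref{eq:maurey}, the mean of $\Psi_\bD(\rho')$ over the draws is at least
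\[
V_j-\gamma|A_\bD|^2/s\ge V_j-\omega R .
\]
Next, $|M_i^{1/2}|\le1$ and $(1+L)/\sqrt s\le2^{-j/2}/J$. So $\rho'$ is
$\alpha_{j-1}$-flat on $\bD$ except with probability $ne^{-L^2/2}$. Since
$\Psi_\bD(\rho')\le1+n$ always, the exceptional draws contribute at most
$\omega$ to the mean. Therefore
\begin{equation}\label{eq:s1}
V_j\le\max_{\bD,p}\Phi(\bD,p)+2\omega R .
\end{equation}

\emph{Step 2: concentration in the last level.}
Fix $(\bD,p)$, write $D=D_j$, and condition on the rows outside $D$. Let
$\rho$ attain $\Phi=\Phi(\bD,p)$. Replacing $a_i$ by an independent copy
$a_i'$ lowers $\Phi$ by at most $\gamma\rho(a_i'a_i'^T)$. By (H3) and
Minkowski's inequality,
$\E'\rho(a_i'a_i'^T)^2\le\kappa\rho(\Sigma_i)^2$. By flatness,
\[
\sum_{i\in D}\E'(\Phi-\Phi^{(i)})_+^2
\le C\gamma^2\kappa R\,2^{-j}/m\le CR\,2^{-j}L^{-50}.
\]
So $\Phi>\E_D\Phi+\omega R$ has probability at most $\exp(-c2^jL^{44})$.
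With probability at least $1-e^{-2L}$ we thus have
\begin{equation}\label{eq:s2}
\Phi(\bD,p)\le\E_{D_j}\Phi(\bD,p)+\omega R
\qquad\text{for all }(\bD,p).
\end{equation}

\emph{Step 3: removal of the last level.}
Keep $(\bD,p)$ and the rows outside $D$ fixed, and compress all vectors
and matrices to $X_p$. Let $\bD^-=(D_1,\dots,D_{j-1})$, with union $D^-$.
Let $\Phi^-$ be the maximum of $\Psi_{\bD^-}$ over the states in
$\mathcal K_p$ that are $\alpha_{j-1}$-flat on $\bD^-$. Then
$0\le\Phi^-\le V_{j-1}$.

This is a linear program over the cone of states, and its constraints hold
strictly at $\rho=0$. Lagrange duality gives a nonnegative combination $B$
of $W_p$ and the $M_i$, $i\in D^-$, with two properties:
$\Psi_{\bD^-}(\rho)\le\rho(B)$ for every state on $X_p$, and
$\rho(B)\le\Phi^-$ for every feasible state. The first property means that
$B+Q_{D^-}\succeq bb^T$ for all $b\in\cD$. Put
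\[
H_0=B+Q_{D^-}+\omega(W_p+\Sigma_D)\succ0 .
\]
All the vectors $H_0^{-1/2}b$, $b\in\cD$, lie in the unit ball. By
\eqref{eq:dom} and (H3), the vectors $H_0^{-1/2}a_i$, $i\in D$, satisfy the
hypotheses of Lemma~\ref{lem:edge} with
\[
\Lambda=1/\omega,\qquad\zeta^4=\kappa/(\omega^2m)\le L^{-46}.
\]
Take $t=\omega$ and a union bound over $b$. Except with conditional
probability $\exp(2L-cL^{3/2})\le e^{-L}$,
\[
bb^T-Q_D\preceq(1+\omega)H_0\qquad\text{for all }b\in\cD .
\]
Suppose this holds, and let $\rho$ attain $\Phi$. The number
$\xi=\cT(\rho)-\rho(Q_D)$ is at most $(1+\omega)\rho(H_0)$. By
\eqref{eq:level} it is also at most $CR$. Hence
$\xi\le\rho(H_0)+C\omega R$, and
\[
\Phi=\xi-\rho(Q_{D^-})\le\rho(B)+C\omega R\le\Phi^-+C\omega R .
\]
In the exceptional case, \eqref{eq:level} still gives $\Phi\le CJR$. So
$\E_D\Phi\le V_{j-1}+C\omega R$. With \eqref{eq:s1} and \eqref{eq:s2}, this
proves \eqref{eq:step}.

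\emph{Step 4: conclusion.}
There are at most $CL^3$ triples $(R,\theta,j)$. So with probability at
least $1-e^{-L}$ we have $V_J\le1+CR/L^2$ for all $R$ and $\theta$.

Let $\|x\|_1=1$. We may assume $\cE(x)>1$, and choose $R$ with
$R/2<\cE(x)\le R$. Consider the state with one entry $xx^T$ and all others
zero. By \eqref{eq:cont} and (H2), it is $2$-flat on the chain of $x$. The
rows outside that chain contribute at most $n2^{-J}/m\le1/m$ to $\cE(x)$.
Therefore $\theta\cE(x)-\gamma\|Ax\|^2\le1+C\cE(x)/L^2$. Dividing by
$\theta\ge1/L$,
\[
(1-C/L)\,\cE(x)\le\frac1\theta+\frac{\|Ax\|^2}{1-\theta}.
\]
Let $\theta_*=1/(1+\|Ax\|)$. Some $\theta$ in our grid satisfies both
$\theta\ge(1-2/L')\theta_*$ and $1-\theta\ge(1-2/L')(1-\theta_*)$. For that
$\theta$, the right side is at most $(1+\|Ax\|)^2/(1-2/L')$.
\end{proof}

\section{Phase Transitions in Hypercomplex Coordinates}

We return to NMR. In this section $A$ comes from a random $q$-phase
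schedule, $q\ge3$ is fixed, $r\to\infty$, and
\[
\log N\le1.004^r,\qquad n\le2mN .
\]
The first condition allows side lengths $T_j$ that are bounded, or that
grow even exponentially with $r$. Put $\eta_r=1.004^{-r}$.

\subsection{A Gaussian inequality for random phases}

\begin{thm}\label{thm:master}
Let $n\ge m$, let $r$ be large, and fix any spectrum $u$. With probability
at least $1-1/N$, every spectrum $x$ and every $\lambda\in\R$ satisfy
\begin{equation}\label{eq:master}
(1-\eta_r)\sqrt{n/m}\,\|x\|\le
\|Ax\|+\|x-\lambda u\|_1+\eta_r\|\lambda u\|_1 .
\end{equation}
\end{thm}

The case $\lambda=0$ gives the strong threshold. The free direction $u$ is
needed for the weak threshold and for the converses.

\begin{proof}
Put $L=1.005^r$, assume $\|u\|_1=1$, and condition on the indels.

\emph{Moments.}
Since $q\ge3$, a random phase has $\E e^{2i\varphi}=\E e^{4i\varphi}=0$. So
$e=(\cos\varphi,\sin\varphi)$ satisfies $\E\ip ey^2=\frac12\|y\|^2$ and
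$\E\ip ey^4=\frac38\|y\|^4$ for $y\in\R^2$. By Minkowski's inequality,
$\E\|Fe\|^4\le\frac38\|F\|^4$ for every real matrix $F$ with two columns.
Contracting one tensor factor at a time gives, for $y\in\R^m$,
\[
\E(v^Ty)^2=\|y\|^2/m,\qquad\E(v^Ty)^4\le(3/8)^r\|y\|^4 .
\]
Also $\|f_x(t)\|\le\|x\|_1$. So on real spectra, (H1)--(H3) hold with
$\kappa=(3/2)^r$, and $\cE(x)=m^{-1}\sum_i\|f_x(t_i)\|^2$.

\emph{The free direction.}
First let $u$ be real with $\|u\|_1\le1$. Add a one-dimensional block, and
define
\[
\tilde a_i=\begin{cases}
(a_i,\,L\ip{a_i}u)&\text{if }L|\ip{a_i}u|\le1,\\
0&\text{otherwise,}\end{cases}
\qquad\tilde x=(x-\lambda u,\ \lambda/L).
\]
Then $\ip{\tilde a_i}{\tilde x}=\ip{a_i}x$ in the first case, and
$\|x\|_1\le L\|\tilde x\|_1$. By Cauchy--Schwarz and (H3), the truncation
lowers $\E\ip{a_i}x^2$ by at most
\[
L^2\,\E\ip{a_i}x^2\ip{a_i}u^2\le(L^2\kappa/m)\,\E\ip{a_i}x^2
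\le L^{-1}\E\ip{a_i}x^2 .
\]
So the $\tilde a_i$ satisfy (H1)--(H3) with parameters $m/L^2$ and
$4\kappa$. They take at most $Nq^r+1$ values. Since $1.005^{54}<4/3$,
Theorem~\ref{thm:unif} applies for large $r$.

For complex spectra, apply this to the real and imaginary parts, and
combine the two inequalities by Minkowski's inequality. With probability
at least $1-2e^{-L}$, for all $x$ and $\lambda$,
\begin{equation}\label{eq:cond}
(1-C/L)\,\cE(x)^{1/2}\le\|Ax\|+\|x-\lambda u\|_1+2|\lambda|/L .
\end{equation}

\emph{The indels.}
We claim that, with probability at least $1-N^{-\log^3N}$,
\begin{equation}\label{eq:indel}
\cE(x)^{1/2}\ge(1-1/L)\sqrt{n/m}\,\|x\|-3\|x\|_1/L
\qquad\text{for all }x .
\end{equation}
Let $n'$ be the number of random indels. By Parseval's identity, the
complete passes contribute exactly $(n-n')\|x\|^2/m$ to $\cE(x)$. This
settles the case $n'\le n/L$.

Otherwise we use the restricted isometry theorem
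\cite[Theorem 12.31]{FR}. If $n'\ge CL^2s\log^4N$, then with the stated
probability $n'$ random normalized Fourier samples preserve the squared
norm of every $s$-sparse scalar vector within a factor $1\pm1/L$. We may
take $s=\min(N,\lceil L^2n'/m\rceil)$, because $L^8=o(m)$. By
\eqref{eq:eig}, the same property holds for $s$-sparse hypercomplex
spectra under full-component sampling.

Split $x$ into groups of $s$ entries in order of decreasing norm. The
groups after the first have norms summing to at most $\|x\|_1/\sqrt s$, and
there are none if $s=N$. This gives \eqref{eq:indel} for the random indels
alone, with $n'$ in place of $n$. Adding the complete passes, by the
triangle inequality in $\R^2$, proves the claim.

Now combine \eqref{eq:cond} and \eqref{eq:indel}, using
$\|x\|_1\le\|x-\lambda u\|_1+|\lambda|$ and $1/L=o(\eta_r)$.
\end{proof}

\subsection{The thresholds}

\begin{thm}[Gaussian Equivalence]\label{thm:pt}
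Fix $0<\tau\le1/2$, and let $1\le k\le N/2$ depend arbitrarily on $r$.
Each of the following holds with probability tending to one.
\begin{itemize}
\item[\rm(a)] If $n\ge(1+\tau)n_{\rm s}(k,N)$, every $k$-sparse spectrum is
recovered. If $n\le(1-\tau)n_{\rm s}(k,N)$, some $k$-sparse spectrum is not
recovered.
\item[\rm(b)] Let $x^0$ be any deterministic spectrum with exactly $k$
nonzero entries. If $n\ge(1+\tau)n_{\rm w}(k,N)$, it is recovered. If
$n\le(1-\tau)n_{\rm w}(k,N)$, it is not.
\end{itemize}
\end{thm}

\begin{proof}
In (b), let $S$ be the support of $x^0$. Put $u_\nu=x^0_\nu/\|x^0_\nu\|$ on
$S$, and $u_\nu=0$ elsewhere.

\emph{Success in (a).}
If some $k$-sparse spectrum is not recovered, there are $h\in\ker A$ and a
set $S$ of size $k$ with $\|h\|_1=1$ and $\alpha=\|h_S\|_1\ge1/2$. Then
\[
\|h\|^2\ge\frac{\alpha^2}k+\frac{(1-\alpha)^2}{N-k}\ge\frac1{4k(1-k/N)} .
\]
So \eqref{eq:master} with $\lambda=0$ gives $(1-\eta_r)^2n\le n_{\rm s}$,
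which is false for large $r$.

\emph{Success in (b).}
If $x^0$ is not recovered, some nonzero $h\in\ker A$ has
$\beta:=\|h_{S^c}\|_1\le-\operatorname{Re}\ip uh$. Put
$\lambda=\operatorname{Re}\ip uh/k$ and $y=\|h_S-\lambda u\|$. Then
\[
\|h\|^2\ge y^2+\frac{\beta^2}k+\frac{\beta^2}{N-k},\qquad
\|h-\lambda u\|_1\le\sqrt k\,y+\beta\le\sqrt{k(2-k/N)}\,\|h\|,
\]
and $\|\lambda u\|_1\le\sqrt k\|h\|$. So \eqref{eq:master} gives
$n\le(1+o(1))n_{\rm w}$, again a contradiction.

\medskip
For the converses we show, by counting dimensions, that
\eqref{eq:master} is asymptotically tight.

\emph{Reduction to proportional sparsity.}
Let $n_*$ be the relevant threshold, and let
$N'=\min(N,\lceil4k/\tau\rceil)$. Then
$n_*(k,N')\ge(1-\tau/4)n_*(k,N)$. Extra reads only help recovery. So we may
append random indels until $n=\lfloor(1-\tau/2)n_*(k,N')\rfloor$, which is
at least $m$. Passing to subsequences, we may assume
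\[
k/N'\to\epsilon\in(0,1/2],\qquad n/(mN')\to\delta>0,
\]
where $\delta<4\epsilon(1-\epsilon)$ in (a) and
$\delta<\epsilon(2-\epsilon)$ in (b). In (a), let $S$ be any fixed set of
size $k$. Choose $S'$ disjoint from $S$, of size $k'=N'-k$. Let $\mathcal N$
be the space of real null vectors of $A$ supported on $S\cup S'$.

Fix $z>0$ and put $W=z\Pi_S+\Pi_{S'}$. Let $G$ be the inverse of the
compression of $W$ to $\mathcal N$, extended by zero. Then
$\|G\|_{\rm op}\le\max(1,1/z)$ and
\begin{equation}\label{eq:G}
\ip e{Ge}=\sup_{0\ne h\in\mathcal N}\frac{\ip eh^2}{\ip h{Wh}},\qquad
\tr WG=\dim\mathcal N\ge mN'-n .
\end{equation}
Define $g=1/(z+\sigma)$ and $g'=1/(1+\sigma)$, where $\sigma$ is the unique
positive solution of $\sigma(\epsilon g+(1-\epsilon)g')=\delta$.
Equivalently,
\begin{equation}\label{eq:quad}
(1-\delta)\sigma^2+\big(\epsilon-\delta+(1-\epsilon-\delta)z\big)\sigma
-\delta z=0 .
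\end{equation}

\emph{An upper bound on $G$.}
Let $e$ be a fixed real unit vector supported on $S$. For $h\in\mathcal N$
put $\lambda=\ip eh$. Theorem~\ref{thm:master}, with free direction $e$,
and Cauchy--Schwarz give
\[
(\delta-o(1))N'\|h\|^2\le\|h-\lambda e\|_1^2
\le(kg+k'g')\big(\ip h{Wh}+\sigma\|h\|^2-\lambda^2/g\big).
\]
Since $(kg+k'g')/N'\to\delta/\sigma$, it follows that
$\lambda^2\le(g+o(1))\ip h{Wh}$. This holds for all $h\in\mathcal N$ with
probability at least $1-1/N$. As $G$ is bounded,
\begin{equation}\label{eq:upper}
\E(\ip e{Ge}-g)_+\to0\quad\text{uniformly in }e .
\end{equation}
The same holds on $S'$, with $g'$ in place of $g$.

\emph{The bound is attained.}
The law of $\mathcal N$ is invariant under three kinds of orthogonal maps,
all of which commute with $W$:
\begin{itemize}
\item rotation of the $j$th tensor factor by $\pi/q$, which shifts the
phases $\varphi_j$;
\item the reflection $\operatorname{diag}(1,-1)$ of that factor, which
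negates $t_j$ and $\varphi_j$;
\item $x_\nu\mapsto O_\nu(t)x_\nu$, which translates the indels by $t$.
\end{itemize}
So $\E G$ commutes with these maps. The first two kinds generate all
$m\times m$ matrices, so every block of $\E G$ is scalar. The third kind
forces the off-diagonal blocks to vanish. Thus
$\E G=\sum_\nu\bar g_\nu\Pi_\nu$.

By \eqref{eq:upper}, $\bar g_\nu\le g+o(1)$ on $S$ and
$\bar g_\nu\le g'+o(1)$ on $S'$. On the other hand, \eqref{eq:G} gives
\[
\frac1{N'}\Big(z\sum_S\bar g_\nu+\sum_{S'}\bar g_\nu\Big)
\ge1-\delta-o(1)=\epsilon zg+(1-\epsilon)g'-o(1).
\]
Hence $k^{-1}\sum_S\bar g_\nu\to g$. Apply \eqref{eq:upper} to coordinate
vectors and, in case (b), to the real and imaginary parts of $u$. We
obtain
\begin{equation}\label{eq:lim}
\frac1k\sum_{\nu\in S}\E\Big|\frac{\tr\Pi_\nu G}m-g\Big|\to0,\qquad
\E\Big|\frac{\ip u{Gu}}k-g\Big|\to0 .
\end{equation}

\emph{Failure in (b).}
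As $z\downarrow0$, the root $\sigma$ tends to
$(\delta-\epsilon)_+/(1-\delta)$. Since $\delta<\epsilon(2-\epsilon)$, we
can fix $z$ with $\epsilon g>1-\epsilon$. By \eqref{eq:lim},
$\ip u{Gu}>k'$ with probability tending to one. The null vector $h=-Gu$ has
$\|h_{S'}\|^2\le\ip h{Wh}=\ip u{Gu}$. The derivative of the one-norm at
$x^0$ in the direction $h$ is therefore
\[
-\ip u{Gu}+\|h_{S'}\|_1\le-\ip u{Gu}+\sqrt{k'\ip u{Gu}}<0 .
\]

\emph{Failure in (a).}
Let $P$ be the orthogonal projection onto $\mathcal N$, and let $B$ be its
compression to the coordinates in $S$. The compression of $G$ to those
coordinates is $\phi_z(B)$, where $\phi_z(y)=y/(1-y+zy)$. For $\nu\in S$,
define a probability measure $\mu_\nu$ on $[0,1]$ by
$\int\psi\,d\mu_\nu=m^{-1}\tr\Pi_\nu\psi(B)$.

The constants and the $\phi_z$, $z>0$, span a dense subspace of $C[0,1]$,
as one sees by differentiating at $z=1$. So \eqref{eq:lim} gives a
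probability measure $\mu$ with $\int\phi_z\,d\mu=g(z)$ and
\begin{equation}\label{eq:weakconv}
\frac1k\sum_{\nu\in S}\E\Big|\int\psi\,d\mu_\nu-\int\psi\,d\mu\Big|\to0
\qquad(\psi\in C[0,1]).
\end{equation}
This is Wachter's law \cite{Wachter}. We need only that it charges
$(1-\epsilon,1]$. If it did not, $g(z)$ would extend to a positive
real-analytic function on $z>z_0=-\epsilon/(1-\epsilon)$. Then $1/g(z)-z$
would be a real root of \eqref{eq:quad} throughout that range. But the
discriminant of \eqref{eq:quad} at $z_0$ is
\[
\delta\big(\delta-4\epsilon(1-\epsilon)\big)/(1-\epsilon)^2<0 .
\]

So there are $y_0>1-\epsilon$ and a continuous $\psi:[0,1]\to[0,1]$,
vanishing below $y_0$, with $\beta^2:=\int\psi^2d\mu>0$. Let $\xi$ be a
standard Gaussian vector on the coordinates in $S$. Put
$h=PB^{-1}\psi(B)\xi\in\mathcal N$, where $B^{-1}$ is the pseudoinverse.
Then $h_S=\psi(B)\xi$ and $\|h\|^2\le\|h_S\|^2/y_0$. For $\nu\in S$, the
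variable $\|h_\nu\|$ has second moment $m\int\psi^2d\mu_\nu$. Its variance
is at most one, by the Gaussian Poincar\'e inequality. By
\eqref{eq:weakconv}, with probability tending to one,
\[
\E_\xi\|h_S\|_1\ge(\beta-o(1))k\sqrt m,\qquad
\E_\xi\|h_{S'}\|_1\le(\beta+o(1))\sqrt{kk'm(1-y_0)/y_0}.
\]
Since $y_0>1-\epsilon$, some $\xi$ gives $\|h_S\|_1>\|h_{S'}\|_1$. The
$k$-sparse spectrum $h_S$ has the same data as $-h_{S'}$, so it is not
recovered.
\end{proof}

\section{Comparison with NUS and two-phase PCS}

With two phases the kurtosis $\kappa$ can equal $m$, and
Theorem~\ref{thm:unif} does not apply. Its consequences for recovery fail
as well. The obstruction is a hypercomplex version of the Dirac comb
\cite{DS}.

\begin{thm}\label{thm:two}
Let $r\ge4$, and let every $T_j$ be even and at most $2^r/r$. Suppose that
a two-phase schedule of $n\le mN/2$ reads gives distinct data for distinct
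$k$-sparse spectra, where $k\ge1$. Then $n\ge c\,rmk$.
\end{thm}

\begin{proof}
Some coordinate vector $e\in\R^m$ is read at no more than $n/m$ indels.
Call this set of indels $\mathcal I$. Suppose that a subgroup
$H\subset\Omega$ is invariant under sign changes of the coordinates, and
that a coset $t_0+H$ misses $\mathcal I$. Put $x_\nu=O_\nu(t_0)^Te$ for
$\nu$ in the annihilator $H^\perp$, and $x_\nu=0$ otherwise. By
\eqref{eq:eig}, $f_x$ equals $|H^\perp|e$ on $t_0+H$ and vanishes
elsewhere. So $Ax=0$, and the hypothesis forces
\begin{equation}\label{eq:index}
[\Omega:H]=|H^\perp|>2k .
\end{equation}

For $0\le a\le r$ let
\[
G_a=\prod_{j\le a}\{0,T_j/2\}\times\prod_{j>a}\Z_{T_j},\qquad
\ell_a=\frac n{m[\Omega:G_a]} .
\]
Then $G_a/2G_a\cong\mathbb F_2^r$. Every subgroup between $2G_a$ and $G_a$
is invariant under sign changes. Since $\ell_r\le2^{r-1}$, there is a least
$a$ with $\ell_a\le2^{r-1}$. If $a>0$, then $\ell_a>2^r/T_a\ge r$.

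Some coset of $G_a$ contains at most $\ell_a$ points of $\mathcal I$. Apply
Lemma~\ref{lem:block} to their images in $\mathbb F_2^r$. This gives a
coset $t_0+H$ as above, with
\[
[\Omega:H]\le[\Omega:G_a]\max(2,C\ell_a/r)\le\max\big(2,Cn/(mr)\big).
\]
Comparison with \eqref{eq:index} finishes the proof.
\end{proof}

Two examples show the size of the gap. Take a fixed even side length
$T\ge4$, and let $r\to\infty$.
\begin{itemize}
\item[+] \textbf{One read at every indel.} With three phases, RPD recovers
all spectra with up to $(1-o(1))N/(4m)$ peaks. With two phases, no schedule
of the same length identifies all spectra with more than $CN/(rm)$ peaks.
\item[+] \textbf{A fixed undersampling ratio $\delta=n/(mN)\le1/2$.} With
three phases, the strong threshold is $k/N=(1-\sqrt{1-\delta})/2$ and the
weak threshold is $k/N=1-\sqrt{1-\delta}$. With two phases, the strong
threshold is $O(1/r)$.
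\end{itemize}

\section{Discussion}

The factor $\sqrt{n/m}$ in \eqref{eq:master} is the best possible for any
linear measurement scheme when $n/m\to\infty$ and $n<mN$. Indeed, any $n$
complex linear measurements vanish on a nonzero spectrum $h$ with at most
$\lfloor n/m\rfloor+1$ nonzero entries, and then
$\|h\|_1\le\sqrt{n/m+1}\,\|h\|$.

Recovery is also stable. Suppose the data contain an error of norm at most
$\beta$, and let $\hat x$ minimize the one-norm among spectra that fit the
data within $\beta$. For any set $S$ of size $k$, the error
$h=\hat x-x^0$ satisfies $\|h\|_1\le2\sqrt k\|h\|+2\|x^0_{S^c}\|_1$. So
\eqref{eq:master} gives
\[
\big((1-\eta_r)\sqrt{n/m}-2\sqrt k\big)\,\|\hat x-x^0\|
\le2\beta+2\|x^0_{S^c}\|_1 .
\]

The proof of \eqref{eq:cond} used only that the $O_\nu(t)$ are
contractions. That inequality therefore holds for any fixed list of
indels, and for dictionaries of decaying or off-grid lines of the same
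size. It compares one random-phase read per indel with all $m$ reads at
the same indels.

\section{Concluding remarks}

In high dimensions, random phase detection with three phases matches
Gaussian measurements, and its advantage over every two-phase schedule is
unbounded. Two limits on this statement should be kept in mind. First,
Theorem~\ref{thm:pt} is asymptotic in $r$. The exponents in its proof are
far too large to give a numerical guarantee at the dimensions used in
present experiments. Second, Theorem~\ref{thm:two} concerns simultaneous
recovery on even grids. It does not say that two-phase schedules do worse
on a typical spectrum, and it does not conflict with the simulations in
\cite{MDHS}. How much of the advantage is present at $r=3$ or $4$ remains
open.

\section*{Appendix}

The first lemma shows that the level sets in Section~\ref{sec:unif} have
short descriptions, whose length depends only logarithmically on the block
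size. It adapts the matrix multiplicative weights argument used to learn
quantum states \cite{ACHKN}. A scalar argument of the same kind is used for
restricted isometries in \cite{BIK}.

\begin{alem}[level sets]\label{lem:cont}
Under the hypotheses of Theorem~\ref{thm:unif}, for each $j\ge1$ there is a
deterministic family $\mathcal F_j$ of sets of rows, with
$\log|\mathcal F_j|\le C2^jL^3$, such that every $x$ with $\|x\|_1=1$
satisfies \eqref{eq:cont} for some $E_j\in\mathcal F_j$.
\end{alem}

\begin{proof}
Put $\sigma=2^{-j/2}$ and $s=\lceil100\cdot2^j(1+L)^2\rceil$. By
\eqref{eq:maurey}, some sparsification $x'$ of $x$ with $s$ draws has
$\|M_i^{1/2}(x-x')\|\le\sigma/10$ for all $i$. Let $p$ be its empirical
distribution, and let $F=\sum_\nu\sqrt{p_\nu}\,\Pi_\nu$. Then $x'=Fz$ for a
unit vector $z$. By (H2), the matrices $B_i=FM_iF$ lie between $0$ and
$\1$. With $\alpha=(0.4\sigma)^2$, it suffices to find $E$ such that
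\[
\{i:\ip z{B_iz}\ge4\alpha\}\subset E\subset\{i:\ip z{B_iz}>\alpha/4\}.
\]

Start with the matrix $K=0$. At each stage let
$E=\{i:\tr e^KB_i\ge\alpha\tr e^K\}$. If the first inclusion fails at $i$,
add $B_i$ to $K$. Otherwise, if the second fails at $i$, subtract $B_i$.
The potential $\log\tr e^K-\ip z{Kz}$ is nonnegative and starts at no more
than $L$. Use Golden--Thompson together with $e^{B_i}\preceq\1+2B_i$ and
$e^{-B_i}\preceq\1-B_i/2$. An addition changes the potential by at most
$2\alpha-4\alpha$, and a subtraction by at most $-\alpha/2+\alpha/4$.

So the process stops within $4L/\alpha=25\cdot2^jL$ steps. The final set
$E$ is determined by $p$ and the list of signed indices used. There are at
most $N^s(2n+1)^{25\cdot2^jL}$ possibilities.
\end{proof}

The second lemma is of a classical type. Its last case is the argument of
Szemer\'edi's cube lemma. The \emph{index} of an affine subspace is the
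number of its translates.

\begin{alem}[unsampled subspaces]\label{lem:block}
Let $r\ge4$, and let $Y\subset\mathbb F_2^r$ with $|Y|\le\ell\le2^{r-1}$.
Then $Y$ misses an affine subspace of index at most $\max(2,C\ell/r)$.
\end{alem}

\begin{proof}
Suppose first that $\ell\le2^{r/2}$. Let $a\ge0$ be the least integer with
$\ell2^{-a}\le r/2$; then $a\le r/2$. Some affine subspace of dimension
$r-a$ contains at most $r/2\le r-a$ points of $Y$. These points lie in a
hyperplane of that subspace. The complementary hyperplane misses $Y$ and
has index $2^{a+1}\le\max(2,8\ell/r)$.

Now let $\ell>2^{r/2}$, and start with the complement of $Y$. Suppose the
current set has $z\ge4$ points in a space of size $M$. Some $w\ne0$ is the
difference of at least $z(z-1)/(2(M-1))$ unordered pairs of its points.
Pass to the quotient by $w$, and take these pairs as the new set. Each
point of the current set always represents an affine subspace of index $M$
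that misses $Y$.

If the old density is $\alpha=z/M$, the new density is at least
\[
\alpha\,\frac{z-1}{M-1}\ge\alpha^2\Big(1-\frac{2(1-\alpha)}z\Big).
\]
So $M\log(M/z)$ grows by a factor of at most $1+2/z$. It starts at no more
than $2\ell$. Since $z$ at least halves at each step, these factors have
product at most $e$. The process ends with $1\le z\le3$, and then
$M\log(M/3)\le2e\ell$. As $\ell>2^{r/2}$, this gives $M\le C\ell/r$.
\end{proof}

\end{document}
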